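# A SHORT PROOF OF THE ESTIMATES FOR THE CUTTING OFF ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antamoshkin and Koshkin (1991) estimated how many function values their cutting off algorithm needs to minimize a unimodal pseudoboolean function of different values in $n>4$ variables. We give a short self-contained proof that uses no descending paths, no induction on the dimension and no choice of a worst case. The original algorithm is undefined when the search ends at an extreme level, and we complete it there. The estimates are proved as printed for all $n>4$. A sharper reading of the upper estimate is proved too, except for runs that need the completion when $n=7$ or $8$, where we show that it can fail.

**Key words:** pseudoboolean optimization, cutting off algorithm, local minimum, bisection.

## 1. Introduction

A real function $f$ on $B_2^n=\{0,1\}^n$ is to be minimized by computing its values at as few points as possible. Two points are *neighbours* if they differ in exactly one coordinate. A *local minimum* is a point with no neighbour of smaller value. A function of different values is *unimodal* if it has exactly one local minimum $X^*$, which is then its minimum point.

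Antamoshkin and Koshkin (1991), cited below as AK, locate $X^*$ by bisecting the sequence of levels of the cube. Their Theorem 2.1 estimates the cost from both sides. Their argument has three stages. Descending paths show that every cut keeps $X^*$, an induction on the dimension counts the cuts, and the cost is summed for a position of $X^*$ asserted to be the worst.

Earlier, Llewellyn et al. (1989) introduced a separator method that finds a local minimum on any graph, and on the cube uses $O(2^n\log n/\sqrt n)$ values. The versions analysed by Verhoeven (2005) and Brânzei et al. (2026) carry along the best point seen so far, which the algorithm of AK does not do.

The proof below never tracks $X^*$ or a best point. It checks only that the output is a local minimum, and it obtains the cost from two inequalities valid for any bisection. Keeping both ends of an interval pointing inward is the familiar idea of binary search for a peak of an array or a matrix (see, e.g., MIT, 2011). The final comparison in our Lemma 2.1 is that of Corollary 2.1 of AK. We prove it again and show that it suffices by itself.

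Fix $X^0\in B_2^n$ and put $m=\lceil n/2\rceil$. The *level* $O_k$ consists of the points that differ from $X^0$ in exactly $k$ coordinates. We need only the following facts about the cube.

**Lemma 1.1.** *The level $O_k$ has $C_n^k=\binom nk$ points, and $C_n^0\le C_n^1\le\dots\le C_n^m$. The $n$ neighbours of a point of $O_k$ lie in $O_{k-1}\cup O_{k+1}$.*

*Proof.* A point of $O_k$ is a choice of $k$ coordinates, and $C_n^k/C_n^{k-1}=(n-k+1)/k\ge1$ for $1\le k\le m$. Changing one coordinate changes the level by one. ∎

## 2. The cutting off algorithm

To *examine* level $k$ means the following. Compute $f$ on $O_k$, take a point $X_k^*$ of least value there, and compute $f$ at all $n$ neighbours of $X_k^*$. If none has a smaller value, output $X_k^*$ and stop. Otherwise choose a neighbour $\overline X_k$ of smaller value, so that

$$f(\overline X_k)<f(X)\quad\text{for all }X\in O_k. \tag{2.1}$$

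**Algorithm 1** ($n>4$)

1. Put $l=0$, $L=n$, $k=m$.
2. Examine level $k$; this is called a *cut*. If $\overline X_k\in O_{k-1}$, put $L=k$. Otherwise put $l=k$.
3. If $L-l>2$, let $k$ be $(l+L)/2$ rounded in either direction, and return to item 2.
4. If $l=0$, examine level $0$. If $L=n$, examine level $n$.
5. Output a point of least value among $\overline X_l$ and $\overline X_L$.

This is Algorithm 1 of AK with two clarifications. Item 3 follows their verbal definition of the middle level, since their displayed formulas contain misprints such as $k-l$ for $k+l$. Item 4 is added because their last step uses $\overline X_l$ and $\overline X_L$ even when $l=0$ or $L=n$, and one of these points is then undefined. A run in which item 4 examines a level is called a *boundary run*.

**Lemma 2.1.** *For every $f$, the output of Algorithm 1 is a local minimum.*

*Proof.* This is clear if the algorithm stops during an examination. Otherwise, at item 5 we have $1\le L-l\le2$, and by construction $\overline X_l\in O_{l+1}$ and $\overline X_L\in O_{L-1}$. By (2.1), the output has a smaller value than every point of $O_l\cup O_L$. Hence it lies strictly between these two levels, and so they contain all its neighbours. ∎

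We turn to the cost. Put $U=\lfloor\log_2(n-1)\rfloor\ge2$. The upper estimate of AK is

$$T_1(n)=\sum_{i=1}^{U}\bigl(C_n^{j_i}+n\bigr),\qquad j_1=m,\qquad j_i=\Bigl\lceil\frac{j_{i-1}+m}{2}\Bigr\rceil. \tag{2.2}$$

In the *printed reading* the recursion starts at $i=2$, so $j_2=m$. AK also set $j_0=0$, which suggests a *sharper reading*: $j_2=\lceil m/2\rceil$, with the recursion starting at $i=3$. We treat both at once. In each of them

$$\lceil m/2\rceil\le j_2\le j_3\le\dots\le m.$$

If the first cut puts $l=m$, we renumber the levels by $k\mapsto n-k$ for the purpose of counting. This preserves their sizes and takes rounded midpoints to rounded midpoints. We may therefore assume that the first cut is at a level $k_1\le m$ and, unless it ends the run, leaves $l=0$ and $L=k_1$.

**Lemma 2.2.** *With this numbering, let the cuts be made at levels $k_1,\dots,k_t$. Then $t\le U$, and $k_i\le j_i$ for $i=\overline{1,t}$.*

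*Proof.* The number $L-l-1$ starts at $n-1$, is at least halved by each cut, and is at least $2$ whenever a cut is made. Hence $(n-1)/2^{t-1}\ge2$, that is, $t\le U$.

We have $k_1\le j_1$ and $k_2\le\lceil m/2\rceil\le j_2$. When a later $k_i$ is chosen, $l\le k_{i-1}$ and $L\le m$. So $k_{i-1}\le j_{i-1}$ gives

$$k_i\le\Bigl\lceil\frac{k_{i-1}+m}{2}\Bigr\rceil\le j_i.\qquad ∎$$

**Theorem 2.1.** *Let $n>4$ and let $f$ be a unimodal function of different values on $B_2^n$. Then Algorithm 1 outputs $X^*$, and the number $N$ of points at which it computes $f$ satisfies*

$$C_n^{\lceil n/2\rceil}+n\le N\le T_1(n)$$

*in the printed reading. The same holds in the sharper reading, except possibly for boundary runs with $n\in\{7,8\}$.*

*Proof.* By Lemma 2.1 the output is a local minimum, so it is $X^*$. The first cut alone uses $C_n^m+n$ distinct points. By Lemmas 2.2 and 1.1, all the cuts together use at most

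$$\sum_{i=1}^{t}\bigl(C_n^{k_i}+n\bigr)\le\sum_{i=1}^{U}\bigl(C_n^{j_i}+n\bigr)=T_1(n)$$

points. This proves the theorem, in both readings, for every run on which the algorithm of AK is defined.

It remains to pay for the added item 4. In a boundary run $l=0$ and $k_t=L\le2$. Item 4 uses the $n+1$ points of $O_0\cup O_1$. One of them is $\overline X_L$, so at most $n$ are new.

If $n\ge7$ (or $n\ge9$ in the sharper reading), then $j_U\ge j_2\ge3$, and

$$C_n^{k_t}+n\le C_n^2+n\le C_n^3\le C_n^{j_U}.$$

Thus the last term of (2.2) covers both the last cut and item 4, while the first $t-1$ terms cover the other cuts.

If $n=5$ or $6$, then $m=3$. All points used lie in $O_0\cup\dots\cup O_3$, apart from at most $n-3$ neighbours of $X_3^*$. Hence $N\le C_n^3+C_n^2+2n-2<T_1(n)$. ∎

**Corollary 2.1.** *For an arbitrary function on $B_2^n$, $n>4$, Algorithm 1 finds a local minimum within the estimates of Theorem 2.1, with the same exception in the sharper reading. In both readings $2^n/T_1(n)\to\infty$ as $n\to\infty$.*

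*Proof.* The hypothesis on $f$ served only to identify the output with $X^*$. Also $T_1(n)\le(C_n^m+n)\log_2n$, and $C_n^m=O(2^n/\sqrt n)$ by Stirling's formula. ∎

The following two remarks are not needed for the proof.

**Remark 2.1.** The exception in the sharper reading cannot be removed by choosing another completion. Let $n=7$ or $8$ and $X^0=(0,\dots,0)$. Take $f$ of different values such that every value on $O_k$ is less than every value on $O_{k+1}$, and such that $X_4^*$ and $X_2^*$ have disjoint supports. This function is unimodal with $X^*=X^0$.

The cuts are at levels $4$ and $2$. Since $X_4^*$ and $X_2^*$ have no common neighbour, these cuts use exactly $C_n^4+C_n^2+2n$ points, which is the whole of the sharper estimate. Yet $f$ is still unknown at $n-2$ points of $O_1$. Lowering its value at one of them below $f(X^0)$ gives a unimodal function with the same computed values and a different minimum point. So at least one more value is needed.

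**Remark 2.2.** The termwise comparison in Lemma 2.2 also closes a gap. AK take $X^*\in O_{m-1}$ as the most expensive case, but it need not be. Let $n=9$ and round upward. A minimum in $O_4$ leads to cuts at levels $5,3$ and costs at most $228$ values. A minimum in $O_2$ leads to cuts at levels $5,3,2$ and costs at least $246$.

## Conclusions

The theorem of AK follows from one comparison at the last step, the halving of $L-l-1$, and the inequality $k_i\le\lceil(k_{i-1}+m)/2\rceil$. The descending paths, the separation lemma, the induction on the dimension and the choice of a worst case are all unnecessary. The same argument covers every rounding of the later midpoints and yields a local minimum of any pseudoboolean function.
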